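# The Robustness of Random Intersection Graphs Beyond the Minimum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a graph governs how many adversarial nodes a consensus algorithm can withstand when nodes use only local information. For random intersection graphs, earlier results treat a fixed level of robustness and find the same threshold as for connectivity. We determine the robustness itself.

Let each of $n$ nodes choose $K$ objects uniformly from a pool of $P$, and join two nodes if they share at least $s$ objects. We assume that $s$ is fixed, $K>s$ and $K^2/P\to0$. With $\delta$ the minimum degree and $d$ the mean degree, the robustness is with high probability
$$\min\Big\{\delta,\ \Big(\frac{K-s}{2K-s}+o(1)\Big)d\Big\}.$$
Under the same assumptions, the number of Byzantine nodes that memoryless iterative consensus tolerates is given by this formula with $\lfloor(\delta-1)/2\rfloor$ in place of $\delta$. For constant $K$, such algorithms therefore match algorithms with global topology knowledge up to an explicit density, and lose an explicit factor above it. For constant $K$ we also describe the near-optimal bottlenecks once robustness has separated from the minimum degree. The main tool is a sharp isoperimetric inequality for symmetric subsets of a product space.

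## I. Introduction

### A. Background

A random intersection graph gives each node a random set of objects and joins nodes whose sets overlap [1]. We use the node set $\mathcal V=\{1,\dots,n\}$ and a pool $\mathcal P$ of $P=P_n$ objects. Each node $v$ independently receives a uniformly random subset $S_v\subseteq\mathcal P$ of size $K=K_n$. Distinct nodes $u,v$ are adjacent when $|S_u\cap S_v|\ge s$. This is the *uniform random $s$-intersection graph* $G_s(n,P,K)$. For $s=1$ it is the usual uniform random intersection graph.

In the *general* model $G(n,P,\mathcal D_n)$ we have $s=1$, and the sizes $|S_v|$ are first drawn independently from a distribution $\mathcal D_n$. In the *binomial* model, $\mathcal D_n$ is binomial with parameters $P$ and $p_b$.

### B. Applications of Random Intersection Graphs

When objects are cryptographic keys, $G_1(n,P,K)$ describes the secure links of the Eschenauer–Gligor scheme [2]. Larger values of $s$ correspond to the composite scheme of Chan, Perrig and Song [3]. When objects are interests, the same graphs model social ties. In both settings the holders of any $s$ given objects form a clique. Our results measure how much this clustering costs in resilience.

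### C. Problem Formulation

Write $\Gamma(v)$ for the neighborhood of $v$, $\delta$ for the minimum degree and $\kappa$ for the vertex connectivity. For a nonempty node set $A$, put
$$\partial(A)=\max_{v\in A}|\Gamma(v)\setminus A|.$$

**Definition 1 (Robustness [4], [5]).** A graph is *$k$-robust* if $\max\{\partial(A),\partial(B)\}\ge k$ for all disjoint nonempty node sets $A,B$. Its *robustness* $r(G)$ is the largest such $k$.

Every graph on at least two nodes satisfies $r\le\kappa\le\delta$, and deciding $k$-robustness is coNP-complete [4]. We ask for the value of $r$ in a random intersection graph.

### D. Application of Robustness to Consensus

Suppose that at most $h$ nodes are Byzantine, so that they may send arbitrary and inconsistent messages. If the topology is known, consensus is possible exactly when $\kappa\ge2h+1$ and $n\ge3h+1$ [6]. When $\kappa=o(n)$, the tolerance with global knowledge is thus $\lfloor(\kappa-1)/2\rfloor$.

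In a *memoryless iterative algorithm*, each benign node stores one real number. In each synchronous round it updates this number from its current value and the values just received. The benign values must stay within their previous range, and their spread must tend to zero.

Vaidya, Tseng and Liang [7, Theorems 1–3] prove that such an algorithm exists if and only if

$$G-F\text{ is }(h+1)\text{-robust for every node set }F\text{ with }|F|\le h.$$

In that case it suffices to discard the $h$ largest and $h$ smallest received values and average the others with one's own. This rule needs no knowledge of the topology. We write $h(G)$ for the largest $h\ge0$ that satisfies the condition, and set $h(G)=-1$ if there is none.

### E. Related Work

Connectivity of the uniform model is studied in [8]–[10], and its $k$-connectivity for general $s$ in [11]. Zhang, Fata and Sundaram [4] show, for fixed $k$, that $k$-robustness and $k$-connectivity have the same threshold in Erdős–Rényi graphs.

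The closest work is that of Zhao, Yağan and Gligor [12]. For fixed $k$, they prove zero–one laws for $k$-robustness in the uniform, binomial and general models. Their uniform result needs $K=\Omega((\ln n)^3)$. Related laws for $s$-intersection graphs appear in [13], [14]. The one-laws for robustness in [12], [13] come from embedding an Erdős–Rényi graph, so they do not reveal how the two models differ. Robustness can also be bounded from below through edge expansion and eigenvalues [15]. That approach does not give the sharp constant here (Remark 1).

Our proofs adapt several known ideas. Applying the same randomness to two nearby configurations is the basis of path coupling [16]. Step 2 of Section VI is akin to shifting [17], and the term "cohesive" is borrowed from Morris [18]. Describing a set through a small subset of it goes back to Kleitman and Winston [19]. The sandwich coupling behind Theorem 4 is used in [12], [20].

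### F. Contributions and Organization

For fixed $s$, $K>s$ and $K^2/P\to0$, the contributions are as follows.

1. We find $r(G)$ and $h(G)$ in the uniform model, with no condition on the mean degree.
2. We locate the density at which robustness separates from connectivity, and the density at which iterative consensus stops being optimal.
3. For constant $K$ above the first of these densities, we show that every near-optimal bottleneck comes from a single set of objects.
4. We prove the isoperimetric inequality that determines the constant $(K-s)/(2K-s)$.

Section II states the results, and Section III evaluates the constants. Section IV collects the lemmas. Section V deduces Theorems 1–5, and Section VI proves the isoperimetric inequality. Section VII proves the lemmas, and Section VIII concludes.

## II. The Results

Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. For the uniform model we assume throughout that
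$$s\text{ is fixed},\qquad K>s,\qquad K^2/P\to0. \tag{1}$$
Let $p$ be the edge probability, and put
$$d=np,\qquad \theta=\frac{K-s}{2K-s}.$$

### A. Robustness and Byzantine Tolerance in Uniform Random Intersection Graphs

**Theorem 1.** *Let $G=G_s(n,P,K)$ satisfy (1). For every fixed $\varepsilon>0$, whp*
$$\min\{\delta,(\theta-\varepsilon)d\}\le r(G)\le\min\{\delta,(\theta+\varepsilon)d\}.$$

**Theorem 2.** *Under the same assumptions, whp*
$$\min\Big\{\Big\lfloor\frac{\delta-1}2\Big\rfloor,(\theta-\varepsilon)d\Big\}\le h(G)\le\min\Big\{\Big\lfloor\frac{\delta-1}2\Big\rfloor,(\theta+\varepsilon)d\Big\}.$$

The function $H(t)=1-t+t\ln t$ decreases from $1$ to $0$ on $[0,1]$. For $c\in[1,\infty]$, define $t_c\in[0,1]$ by $H(t_c)=1/c$. We read $1/0$ as $\infty$.

**Theorem 3.** *Assume (1), let $K$ be constant or tend to infinity, and put $\theta_*=\lim\theta$. Suppose that $d/\ln n\to c\in[1,\infty]$. Then, in probability,*
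$$\frac\kappa d\to t_c,\qquad \frac{r(G)}d\to\min\{t_c,\theta_*\},\qquad \frac{h(G)}d\to\min\Big\{\frac{t_c}2,\theta_*\Big\}.$$

*(a) If $c<1/H(\theta_*)$, then $r(G)=\kappa=\delta$ whp. If $c>1/H(\theta_*)$, then $r(G)/\kappa\to\theta_*/t_c<1$ in probability.*

*(b) If $c<1/H(2\theta_*)$, then $h(G)=\lfloor(\kappa-1)/2\rfloor$ whp. If $c>1/H(2\theta_*)$, then $2h(G)/\kappa\to2\theta_*/t_c<1$ in probability.*

For example, let $K=s+1$ and $d/\ln n\to\infty$. The connectivity is then asymptotically $s+2$ times the robustness. The agreement between these two quantities near the connectivity threshold can therefore fail by an arbitrarily large factor at higher density.

### B. Binomial and General Random Intersection Graphs

**Theorem 4.** *Let $G=G(n,P,\mathcal D_n)$, and let $X_n\sim\mathcal D_n$ have mean $\mu_n$. Suppose that $\mu_n\to\infty$, $\mu_n^2/P\to0$, and*
$$n\,\mathbb P[|X_n-\mu_n|>\varepsilon\mu_n]\to0\quad\text{for every }\varepsilon>0. \tag{2}$$
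*Put $d=n\mu_n^2/P$. If $d/\ln n\to c\in[1,\infty]$, then $r(G)/d\to\min\{t_c,1/2\}$ and $h(G)/d\to t_c/2$ in probability.*

By Chebyshev's inequality, (2) holds if $\operatorname{Var}X_n=o(\mu_n^2/n)$. By the Chernoff bound, it holds in the binomial model if $Pp_b/\ln n\to\infty$.

### C. The Structure of Bottlenecks

**Theorem 5.** *Assume (1), let $K$ be constant, and let $d/\ln n\to c\in(1/H(\theta),\infty]$. For every $\varepsilon>0$ there is $\eta>0$ such that the following holds whp.*

*If $A,B$ are disjoint nonempty node sets with $\partial(A),\partial(B)\le(\theta+\eta)d$, then both have $\Theta(n)$ nodes. Moreover, there is $L\subseteq\mathcal P$ with*
$$\big|(1-|L|/P)^{K-s}-(1-\theta)\big|\le\varepsilon$$
*such that, after possibly exchanging $A$ and $B$, all but $o(n)$ nodes of $A$ hold an object of $L$, and all but $o(n)$ nodes of $B$ hold none.*

### D. A Sharp Isoperimetric Inequality

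Let $\Omega$ be a finite set, and let $1\le m\le K$. For $x\in\Omega^K$, form the random point $Tx$ by choosing $m$ coordinates uniformly and replacing their entries with independent uniform elements of $\Omega$. For nonempty $A\subseteq\Omega^K$, put
$$\Phi(A)=\max_{x\in A}\mathbb P[Tx\notin A].$$
Call $A$ *symmetric* if it is invariant under permutations of the coordinates.

**Theorem 6.** *Let $A,B\subseteq\Omega^K$ be disjoint, nonempty and symmetric, and put $\tau=\max\{\Phi(A),\Phi(B)\}$.*

*(a) We have $\tau\ge m/(K+m)$.*

*(b) Suppose that $K>m$ and*
$$\tau<\theta^+:=\frac12\Big(1-\frac{K-m}{K}\cdot\frac{K-1}{K+m-1}\Big).$$
*Then there is $L\subseteq\Omega$ such that, after possibly exchanging $A$ and $B$, every point of $A$ has an entry in $L$ and no point of $B$ has one. With $q=(1-|L|/|\Omega|)^m$,*
$$\max\Big\{\frac mKq,\ 1-q\Big\}\le\tau. \tag{3}$$

For $K>m$ we have $m/(K+m)<\theta^+<1/2$. For $m=K-s$, the bound in (a) is $\theta$.

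**Remark 1.** Part (a) is sharp as $|\Omega|\to\infty$. Take $A$ to be all points with an entry in $L$, take $B$ to be its complement, and let $q\to K/(K+m)$. Symmetry is essential when $K>m$, since a balanced split according to the first coordinate has $\tau=m/(2K)$. This smaller value is also the bound supplied by the spectral gap $m/K$ of $T$.

### E. A Discussion of Parameter Conditions

The condition $K>s$ excludes only disjoint unions of cliques. The condition $K^2/P\to0$ gives $d=o(n)$. Theorems 1 and 2 need no other relation among $n$, $P$ and $K$. We do not treat growing $s$, or size distributions that violate (2).

For fixed $k$, Theorem 1 and Lemma 2(a) below give $\mathbb P[r(G)\ge k]=\mathbb P[\delta\ge k]+o(1)$. So in the uniform model, the exact probability of $k$-robustness asked for in [12] equals the minimum-degree probability computed there.

## III. Numerical Values

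The table evaluates the formulas of Theorem 3; it does not report simulations. The last column is the limiting ratio of iterative to global tolerance when $d/\ln n\to\infty$.

| $(K,s)$ | $\theta_*$ | $1/H(\theta_*)$ | $1/H(2\theta_*)$ | $2\theta_*$ |
|---|---|---|---|---|
| $(3,2)$ | $1/4$ | $2.48$ | $6.52$ | $1/2$ |
| $(2,1)$ | $1/3$ | $3.33$ | $15.9$ | $2/3$ |
| $(3,1)$ | $2/5$ | $4.28$ | $46.5$ | $4/5$ |
| $K\to\infty$ | $1/2$ | $6.52$ | $\infty$ | $1$ |

## IV. Auxiliary Lemmas

We work in the uniform model under (1). By passing to subsequences, we may assume that $K$ is constant or tends to infinity, and that $d/\ln n\to c\in[0,\infty]$. **Lemmas 3–9 assume $c\ge1$.** All $o(\cdot)$ terms are deterministic and uniform over the nodes and sets concerned.

### A. Notation and Basic Estimates

Put
$$m=K-s,\quad\gamma=\frac mK,\quad\zeta=\frac{K^2}P,\quad Q=\binom Ks,\quad N=\binom Ps,\quad\lambda=\frac{nQ}N.$$
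Then $Q\ge2$, $\gamma(1-\theta)=\theta$, and $1/(s+2)\le\theta<\min\{\gamma,1/2\}$.

A *$j$-set* is a $j$-element subset of $\mathcal P$. Two $K$-sets are *adjacent* if they share at least $s$ objects. Let $S'$ be a uniform $K$-set, and write $\mathbb P[\mathcal U]=\mathbb P[S'\in\mathcal U]$ for a family $\mathcal U$.

Fix a $K$-set $S$. The set $S'$ contains a given $s$-subset of $S$ with probability $Q/N$. Given this, it contains no other object of $S$ with probability $1-O(\zeta)$. Also $\mathbb P[|S'\cap U|>s]\le(|U|K/P)^{s+1}$ for every $U\subseteq\mathcal P$. Hence
$$p=(1+O(\zeta))\,Q^2/N=\Theta(\zeta^s),\qquad d\sim Q\lambda, \tag{4}$$
$$\mathbb P[|S'\cap U|>s]=O(\zeta p)\qquad\text{if }|U|\le2K. \tag{5}$$
The same computation describes a random neighbor.

**Fact 1.** *Given that $S'$ is adjacent to $S$, its law is within total variation distance $O(\zeta)$ of that of a uniform $s$-subset of $S$ together with $m$ independent uniform objects.*

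For a binomial variable $X$ we use the Chernoff bounds
$$\mathbb P[X\ge t]\le\Big(\frac{e\,\mathbb EX}t\Big)^t,\qquad \mathbb P[|X-\mathbb EX|\ge t]\le2e^{-t^2/(3M)}. \tag{6}$$
Here $t>0$, and the second bound needs $\max\{t,\mathbb EX\}\le M$.

**Lemma 1 (Finner [21]).** *Let each of the events $E_1,\dots,E_t$ be determined by a subfamily of a family of independent random variables. If every variable lies in at most $k$ of these subfamilies, then $\mathbb P[\bigcap_iE_i]\le\prod_i\mathbb P[E_i]^{1/k}$.*

### B. Degrees and Local Irregularities

**Lemma 2.** *(a) If $c<1$, then $\delta=0$ whp.*

*(b) If $c\ge1$, then $\delta/d\to t_c$ in probability.*

*(c) If $1\le c<\infty$, there is $\eta>0$ such that whp no two nodes of degree at most $\delta+\eta d$ are within distance two.*

**Lemma 3.** *Whp, for all nodes $u,v$, possibly equal, only $o(d)$ nodes have more than $s$ objects in $S_u\cup S_v$.*

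A *test* is a deterministic rule that assigns a family $\mathcal U(S,\sigma)$ of $K$-sets to each $K$-set $S$ and each $s$-set $\sigma\subset S$. Every member of $\mathcal U(S,\sigma)$ must meet $S$ in exactly $s$ objects, and this intersection must differ from $\sigma$.

Given a test, call a neighbor $v$ of $u$ an *$\varepsilon$-irregular neighbor of $u$* in either of two cases:

- $|S_u\cap S_v|>s$;
- $\sigma=S_u\cap S_v$ has size $s$, and the number of nodes with sets in $\mathcal U(S_v,\sigma)$ differs from $n\mathbb P[\mathcal U(S_v,\sigma)]$ by more than $\varepsilon d$.

**Lemma 4.** *For any test and any fixed $\varepsilon,\xi>0$, whp every node has at most $\xi d$ neighbors that are $\varepsilon$-irregular.*

### C. Small Node Sets

Call a node $v$ *$\xi$-centered for $A$* if there is an object $z\in S_v$, called a *center*, such that at most $\xi d$ neighbors of $v$ in $A$ lack $z$.

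**Lemma 5.** *For every $\xi>0$ there is $\beta>0$ such that whp every node set $A$ with $|A|\le\beta n$ contains at most $\xi|A|$ nodes that are not $\xi$-centered for $A$.*

For nonempty $A\subseteq\mathcal V\setminus F$, write $\partial_F(A)=\max_{v\in A}|\Gamma(v)\setminus(A\cup F)|$.

**Lemma 6.** *Let $0<\varepsilon<1$ and $\delta'=\min\{\delta,(1-\varepsilon)d\}$. There is $\beta>0$ such that whp*
$$\partial_F(A)\ge\min\{\delta'-|F|,\ (\gamma-\varepsilon)d\}$$
*for all $F$ with $|F|\le d$ and all nonempty $A\subseteq\mathcal V\setminus F$ with $|A|\le\beta n$.*

### D. Large Node Sets

In the next lemma, $\Phi$ is taken with $\Omega=\mathcal P$ and $m=K-s$. We say that a $K$-set belongs to a symmetric subset of $\mathcal P^K$ if its orderings do.

**Lemma 7.** *Let $K$ be constant, and fix $\tau\in[0,1/2)$ and $\beta,\varepsilon>0$. The following holds whp.*

*Suppose that $|F|\le d$, that $A,B\subseteq\mathcal V\setminus F$ are disjoint sets of at least $\beta n$ nodes each, and that $\partial_F(A),\partial_F(B)\le\tau d$. Then there are disjoint nonempty symmetric sets $A^*,B^*\subseteq\mathcal P^K$ with $\Phi(A^*),\Phi(B^*)\le\tau+\varepsilon$. Moreover, $S_v\in A^*$ for all but $o(n)$ nodes $v\in A$, and likewise for $B$.*

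**Lemma 8.** *Let $K\to\infty$, and fix $\beta,\varepsilon>0$. Whp $\partial_F(A)\ge(1/2-\varepsilon)d$ for all $F$ with $|F|\le d$ and all $A\subseteq\mathcal V\setminus F$ with $\beta n\le|A|\le n/2$.*

**Lemma 9.** *For every fixed $\varepsilon>0$, whp $r(G)\le(\theta+\varepsilon)d$.*

## V. Establishing Theorems 1–5

### A. The Proofs of Theorems 1 and 2

If $c<1$, then whp $\delta=r(G)=0$ and $h(G)=-1$, so both theorems hold. Assume $c\ge1$. We may take $\varepsilon<1/(s+2)$. We claim that whp, for every $F$ with $|F|\le d$,
$$r(G-F)\ge\min\{\delta-|F|,\ (1-\varepsilon)d-|F|,\ (\theta-\varepsilon)d\}. \tag{7}$$

Take $\beta$ from Lemma 6. Let $A,B\subseteq\mathcal V\setminus F$ be disjoint and nonempty, with $|A|\le|B|$.

- If $|A|\le\beta n$, then Lemma 6 gives the required bound, since $\gamma>\theta$.
- If $|A|>\beta n$ and $K\to\infty$, then Lemma 8 gives it, since $\theta<1/2$.
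- If $|A|>\beta n$ and $K$ is constant, suppose that $\partial_F(A),\partial_F(B)\le(\theta-\varepsilon)d$. Lemma 7 gives disjoint nonempty symmetric sets with $\Phi\le\theta-\varepsilon/2$. This contradicts Theorem 6(a).

This proves (7). Theorem 1 follows from (7) with $F=\emptyset$, from Lemma 9, and from $r\le\delta$.

For Theorem 2, suppose that $h=h(G)\ge0$. Taking $F=\emptyset$ gives $h+1\le r(G)\le\min\{\delta,(\theta+\varepsilon)d\}$. Deleting $h$ neighbors of a node of minimum degree gives $h+1\le\delta-h$. This proves the upper bound, which is trivial if $h(G)=-1$.

For the lower bound, put $h_0=\min\{\lfloor(\delta-1)/2\rfloor,\lceil(\theta-\varepsilon)d\rceil\}$. We may assume $h_0\ge0$. Apply (7) with $\varepsilon/2$ in place of $\varepsilon$. For $|F|\le h_0$ and large $n$, all three terms in the minimum are at least $h_0+1$, because $\theta<1/2$ and $d\to\infty$. Hence $h(G)\ge h_0$. ∎

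### B. The Proof of Theorem 3

By (7), deleting fewer than $\min\{\delta,(1-\varepsilon)d\}$ nodes leaves a graph of positive robustness, which is connected. So whp
$$\min\{\delta,(1-\varepsilon)d\}\le\kappa\le\delta.$$
Lemma 2(b) now gives $\kappa/d\to t_c$. If $c<\infty$, then $t_c<1$, so $\kappa=\delta$ whp. The other assertions follow from Theorems 1 and 2, since $c<1/H(t)$ is equivalent to $t_c<t$, and $c>1/H(t)$ to $t_c>t$. ∎

### C. The Proof of Theorem 4

By (2), there are integers $K_\pm\sim\mu_n$ such that whp all set sizes lie in $[K_-,K_+]$. Give each node an independent uniform ordering of the pool, and form its sets as initial segments. Under this coupling, whp
$$G_1(n,P,K_-)\subseteq G\subseteq G_1(n,P,K_+).$$
Adding edges cannot decrease $r$ or $h$. By (4), both outer graphs have mean degree $(1+o(1))d$. Theorem 3 applies to them with $\theta_*=1/2$. ∎

### D. The Proof of Theorem 5

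Here $t_c>\theta$. Choose $\varepsilon_0>0$ with $\theta+2\varepsilon_0<\min\{t_c,\gamma\}$. By Lemmas 2(b) and 6, there is $\beta>0$ such that whp every nonempty set of at most $\beta n$ nodes has $\partial>(\theta+\varepsilon_0)d$.

Choose $\eta\in(0,\varepsilon_0)$ with $\theta+2\eta<\theta^+$ and $2\eta/\gamma\le\varepsilon$. Then $|A|,|B|>\beta n$. Lemma 7 gives sets $A^*,B^*$ with $\Phi\le\theta+2\eta$, and Theorem 6(b) supplies $L$. Finally, (3) and $\theta/\gamma=1-\theta$ give
$$1-\theta-2\eta\le q\le1-\theta+2\eta/\gamma.\qquad∎$$

## VI. The Proof of Theorem 6

Fix $m$ and use induction on $K\ge m$. If $K=m$, the law of $Tx$ does not depend on $x$. Then $\Phi(A)+\Phi(B)\ge1$, which proves (a).

Let $K>m$, put $s=K-m$, and assume (a) for $K-1$. It suffices to prove (b) for $K$. Indeed, $\theta^+>m/(K+m)$, and the left side of (3) is at least $m/(K+m)$ for every $q$.

So suppose that $\tau<\theta^+$. Then
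$$1-2\tau>\frac sK\cdot\frac{K-1}{K+m-1}\ge\frac{s(s-1)}{K(K-1)}, \tag{8}$$
where the last step is $(K-1)^2\ge(K-1-m)(K-1+m)$.

Keep $\tau$ fixed, and call a nonempty symmetric set *cohesive* if $\Phi\le\tau$. Enlarge $(A,B)$ to an inclusion-maximal pair of disjoint cohesive sets. It is enough to prove (b) for this pair.

We will *resample two points together*, using the same coordinates and the same new entries for both. If the points lie in $A$ and $B$ respectively, so do the results, with probability at least $1-2\tau$.

### Step 1: Pivotal Sets

For $a,b\in\Omega$, define the symmetric set
$$\Pi(a,b)=\{y\in\Omega^{K-1}:(y,a)\in A,\ (y,b)\in B\}.$$
Let $y\in\Pi(a,b)$, and resample $(y,a)$ and $(y,b)$ together. If the last coordinate is resampled, the results coincide, so they cannot lie in $A$ and $B$ respectively. The last coordinate is retained with probability $s/K$. Given this, $y$ undergoes the resampling of $m$ of its $K-1$ coordinates. By (8),
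$$\mathbb P[Ty\in\Pi(a,b)]\ge\frac Ks(1-2\tau)>\frac{K-1}{K+m-1}. \tag{9}$$

Thus every nonempty $\Pi(a,b)$ has $\Phi<m/(K-1+m)$. By the induction hypothesis, any two nonempty sets of this form intersect. But $\Pi(a,b)$ and $\Pi(b,b')$ are disjoint, since $(y,b)$ cannot lie in both $A$ and $B$. So one of the two is empty.

Let $L$ be the set of all $a$ such that $\Pi(a,b)\ne\emptyset$ for some $b$. We have shown that
$$\Pi(a,b)\neq\emptyset\quad\Longrightarrow\quad a\in L\ \text{ and }\ b\notin L. \tag{10}$$

### Step 2: Closure under Replacements

*We claim that if $\Pi(a,b)=\emptyset$, then $A$ is closed under changing an entry $a$ to $b$, and $B$ is closed under changing an entry $b$ to $a$.*

Assume $a\neq b$. Let $A'\supseteq A$ consist of the points obtained from points of $A$ by changing any number of entries $a$ to $b$. This set is symmetric. Resampling a point of $A'$ together with a point of $A$ from which it arises shows that $A'$ is cohesive.

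Suppose that $A'$ meets $B$. Choose $x\in A$ and $x'\in B$ such that $x'$ arises from $x$ by changing $D$ entries from $a$ to $b$, with $D$ minimal. Disjointness excludes $D=0$. Symmetry and $\Pi(a,b)=\emptyset$ exclude $D=1$.

Resample $x$ and $x'$ together. Whenever the results lie in $A$ and $B$ respectively, minimality forces all $D$ differing coordinates to have been retained. Since $D\ge2$, this has probability at most $s(s-1)/(K(K-1))$, contrary to (8).

Hence $A'\cap B=\emptyset$, and maximality gives $A'=A$. The same argument applies to $B$.

### Step 3: Reduction to Threshold Sets

Let $\ell(x)$ be the number of entries of $x$ in $L$. By (10) and Step 2, $A$ is closed under every single replacement that does not decrease $\ell$. Likewise, $B$ is closed under every single replacement that does not increase $\ell$. By symmetry,
$$A=\{x:\ell(x)\ge j\},\qquad B=\{x:\ell(x)\le j'\}$$
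for some $0\le j'<j\le K$.

In particular $L\ne\emptyset$, so some $\Pi(a,b)$ is nonempty, with $a\in L$ and $b\notin L$. This forces $j'=j-1$ and
$$\Pi(a,b)=\{y\in\Omega^{K-1}:\ell(y)=j-1\}.$$

### Step 4: The Threshold Is $1$ or $K$

Suppose that $2\le j\le K-1$, and take $y\in\Pi(a,b)$. Then $y$ has an entry in $L$ and an entry outside $L$. When $y$ is resampled, let $X$ count the discarded entries in $L$, and let $Y$ count the new entries in $L$. These variables are independent, $Y$ is binomial with $m$ trials, and $Ty\in\Pi(a,b)$ exactly when $X=Y$.

Write $w_i=\mathbb P[Y=i]$. For $0<i<m$,
$$\frac{w_{i-1}w_{i+1}}{w_i^2}=\frac{i(m-i)}{(i+1)(m-i+1)}\ge\frac14.$$
So $w_{i-1}+w_{i+1}\ge w_i$, and therefore $w_i\le1/2$.

If all the $w_i$ are at most $1/2$, then $\mathbb P[X=Y]\le1/2$. Otherwise $w_i>1/2$ for some $i\in\{0,m\}$. The event $X=i$ then requires a specified coordinate of $y$ to be retained. Hence $\pi:=\mathbb P[X=i]\le1-m/(K-1)$, and
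$$\mathbb P[X=Y]\le\pi w_i+(1-\pi)(1-w_i)\le\max\{\pi,1/2\}.$$
In both cases, using $m\le K-1$,
$$\mathbb P[X=Y]\le\max\Big\{\frac12,\ 1-\frac m{K-1}\Big\}\le\frac{K-1}{K+m-1}.$$
This contradicts (9), so $j\in\{1,K\}$.

If $j=K$, exchange $A$ with $B$ and replace $L$ by its complement. We may thus assume $j=1$. A point of $B$ leaves $B$ with probability $1-q$. A point with exactly one entry in $L$ leaves $A$ with probability $(m/K)q$. Both probabilities are at most $\tau$, which is (3). ∎

## VII. Establishing the Lemmas in Section IV

### A. The Proof of Lemma 2

For $c=\infty$, part (b) follows from (6) and a union bound. Let $c<\infty$. By (4), $\zeta\le n^{-1/s+o(1)}$, and so $n\zeta p\to0$.

**Parts (a) and (b).** Let $Z$ count the nodes of degree at most $k$, where $0\le k\le d$. Condition on the sets of two nonadjacent nodes $u,v$. A common neighbor has more than $s$ objects in $S_u\cup S_v$. By (5), a given third node is a common neighbor with probability $g=O(\zeta p)$.

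The numbers of nodes adjacent to $u$ only and to $v$ only both have law $\mathrm{Bin}(n-2,p-g)$. Conditionally on the first number, the second is stochastically decreasing in it. So both degrees are at most $k$ with probability at most
$$\mathbb P[\mathrm{Bin}(n-2,p-g)\le k]^2\le(1+o(1))\,\mathbb P[\mathrm{Bin}(n-1,p)\le k]^2.$$
The last step compares point probabilities, using $ng\to0$ and $p\to0$. Equal or adjacent pairs contribute at most $(k+1)\mathbb EZ$ to $\mathbb EZ^2$. By Chebyshev's inequality, $Z>0$ whp whenever $\mathbb EZ=n^{\Omega(1)}$.

For $k=0$ we have $\mathbb EZ=n^{1-c+o(1)}$, which proves (a). For $c\ge1$ and $k=td$ with $t\in(0,1)$ fixed, the standard binomial tail estimate gives $\mathbb EZ=n^{1-cH(t)+o(1)}$. This tends to zero for $t<t_c$ and is $n^{\Omega(1)}$ for $t>t_c$, which proves (b).

**Part (c).** Choose $t\in(t_c,1)$ so close to $t_c$ that
$$1-cH(t)<\min\{1/s,\ c(1-t)^3/6\}.$$
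Call a node *low* if its degree is at most $td$. By (5), the expected number of pairs of low nodes sharing more than $s$ objects is at most $n^{1-cH(t)-1/s+o(1)}=o(1)$.

Now condition on sets $S_u,S_v$ with $|S_u\cap S_v|\le s$. A given third node is adjacent to both with probability $g\le Q/N+O(\zeta p)\le(1/2+o(1))p$. If $I_u,I_v$ are its adjacency indicators, then
$$\mathbb E\,t^{I_u+I_v}=1-2p(1-t)+g(1-t)^2.$$
By Markov's inequality, $u$ and $v$ are both low with probability at most
$$\exp\{-d[2H(t)-(1-t)^2/2]+o(d)\}\le\exp\{-d[H(t)+(1-t)^3/6]+o(d)\}.$$
Here we used $H(t)\ge(1-t)^2/2+(1-t)^3/6$. The bound remains valid if we also condition on the set of one further node.

The expected number of paths of length one or two is $n^{1+o(1)}$. By the choice of $t$, whp no such path has two low endpoints. By (b), we may take $\eta=(t-t_c)/2$. ∎

### B. The Proof of Lemma 3

Given $S_u$ and $S_v$, the count over the other nodes is binomial with mean $O(\zeta d)$, by (5). Put $\xi_n=(\ln(1/\zeta))^{-1/2}$. By (6), the count reaches $\xi_nd$ with probability at most
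$$(O(\zeta)/\xi_n)^{\xi_nd}=e^{-(1+o(1))d/\xi_n}=o(n^{-2}).$$
A union bound over $u,v$ completes the proof. ∎

### C. The Proof of Lemma 4

Assume $\varepsilon\le1$, and let $C$ be a large constant. Suppose that the event of Lemma 3 holds and that $u$ has more than $\xi d$ irregular neighbors. Then at least $\xi d/3$ of them share exactly $s$ objects with $u$ and have deviations of the same sign.

Choose $v_1,\dots,v_C$ greedily among these. After choosing $v_i$, discard the $o(d)$ nodes with more than $s$ objects in $S_u\cup S_{v_i}$. With $\sigma_i=S_u\cap S_{v_i}$, this ensures that
$$S_{v_i}\cap S_{v_j}\subseteq\sigma_i\cap\sigma_j\qquad(i\ne j).$$

Put $\mathcal U_i=\mathcal U(S_{v_i},\sigma_i)$. For $i\ne j$, a member of $\mathcal U_i\cap\mathcal U_j$ has more than $s$ objects in $S_{v_i}\cup S_{v_j}$. Otherwise it would meet both sets in the same $s$-set, necessarily $\sigma_i$, which the definition of a test forbids.

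By (5) and Lemma 3, each $\mathcal U_i\cap\mathcal U_j$ therefore has probability $o(p)$ and contains the sets of $o(d)$ nodes. So the number of nodes outside $\{u,v_1,\dots,v_C\}$ with sets in $\bigcup_i\mathcal U_i$ differs from its conditional mean by at least $C\varepsilon d/2$.

For a fixed tuple $(u,v_1,\dots,v_C)$, and given its sets, that number is binomial with mean at most $Cd$. By (6), such a deviation has probability at most $2e^{-C\varepsilon^2d/12}$. The expected number of tuples in which every $v_i$ is adjacent to $u$ is at most $nd^C$. The failure probability is thus at most
$$o(1)+2n\big(de^{-\varepsilon^2d/12}\big)^C.$$
This tends to zero for large $C$, because $d\ge(1-o(1))\ln n$. ∎

### D. The Proof of Lemma 5

Let $\mathcal Z$ be a family of $s$-sets. Call a $K$-set *spread over $\mathcal Z$* if it contains members of $\mathcal Z$, and no object lies in all the members that it contains.

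**A probability bound.** If $y=|\mathcal Z|Q/N\le1$, we claim that
$$\mathbb P[S'\text{ is spread over }\mathcal Z]=O(y^{1+1/s}), \tag{11}$$
where the implied constant depends only on $s$.

Draw $K$ independent uniform objects. With probability at least $1/2$ they are distinct, and they then form a uniform $K$-set. Independently, give each of the $K$ positions a uniform color from a set of $b=s(s+1)$ colors. For a set $I$ of colors, let $E_I$ be the event that some $s$ positions with colors in $I$ carry a member of $\mathcal Z$. Given the coloring, $E_I$ has probability at most $y$ and depends only on the positions with colors in $I$.

A spread set contains $t$ members of $\mathcal Z$ with empty intersection, for some $2\le t\le s+1$. To find them, take one member and, for each of its objects, a member that omits it. These members occupy at most $b$ positions, which receive distinct colors with probability at least $b^{-b}$. In that case $E_{I_1},\dots,E_{I_t}$ all occur for some color sets with $\bigcap_iI_i=\emptyset$.

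Each color lies in at most $t-1$ of these sets. By Lemma 1, the events all occur with probability at most $y^{t/(t-1)}\le y^{1+1/s}$. The number of choices of $(I_1,\dots,I_t)$ depends only on $s$, so (11) follows.

**A union bound.** For a node set $R$, let $\mathcal Z(R)$ consist of all $s$-subsets of the sets $S_u$ with $u\in R$. We claim that for each $\alpha>0$ there is $x_0>0$ such that whp:

(∗) *For every $R$ with $1\le|R|\le x_0/p$, fewer than $\alpha d|R|$ nodes outside $R$ have sets spread over $\mathcal Z(R)$.*

Let $i=|R|$ and $x=ip\le x_0\le1/2$. By (4), $y\le2x$. Note that $nx=di$. By (6) and (11), for some constant $C_s$, the probability that (∗) fails at size $i$ is at most
$$\binom ni\Big(\frac{C_sx^{1/s}}\alpha\Big)^{\alpha di}\le\Big(\frac{ed}x\,x^{\alpha d/(2s)}\Big)^i\le\big(2ed\,2^{-\alpha d/(2s)}\big)^i.$$
Here $n$ is large and $x_0$ is chosen so that $C_sx_0^{1/(2s)}\le\alpha$. The sum over $i\ge1$ tends to zero.

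**Sampling from $A$.** Choose $M\ge1/\xi$ with $(s+1)e^{-\xi M}\le1/2$. Put $\alpha=\xi/(16M)$ and $\beta=x_0/(4M)$, and assume (∗).

Let $a=|A|\le\beta n$. If $a\le\xi d$, every node is centered. Otherwise make two rounds of $\lceil Ma/d\rceil$ independent uniform draws from $A$, and let $R$ be the set of nodes drawn. Then $|R|\le4Ma/d\le x_0/p$.

Let $v\in A$ be a node that is not centered. For each $z\in S_v$, it has more than $\xi d$ neighbors in $A$ that lack $z$. Except with probability at most $e^{-\xi M}$, the first round contains a neighbor $u$ of $v$. Fix an $s$-set $\sigma\subseteq S_u\cap S_v$. Except with probability at most $se^{-\xi M}$, the second round contains, for each $z\in\sigma$, a neighbor of $v$ that lacks $z$. In that case $S_v$ is spread over $\mathcal Z(R)$.

Hence, for some outcome $R$, at least half of the non-centered nodes of $A$ have spread sets. By (∗), the number of non-centered nodes is at most $2(\alpha d+1)|R|\le16\alpha Ma=\xi a$. ∎

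### E. The Proof of Lemma 6

Call a node *low* if its degree is less than $\delta'+\eta d$. Choose $\eta\in(0,1)$ so that whp no two low nodes are within distance two. For $c<\infty$ this is possible by Lemma 2(c). For $c=\infty$ take $\eta=\varepsilon/2$, so that whp there are no low nodes. Put $\xi=\min\{\eta/8,\varepsilon/3\}$, and let $\beta$ be half the constant that Lemma 5 gives for $\xi$.

We use $s$ tests. The $i$th consists of the $K$-sets that meet $S$ in exactly $s$ objects and omit the $i$th object of $\sigma$, in a fixed ordering of the pool. Each such family has probability $(\gamma+o(1))p$. By Lemma 4, whp every node has at most $\eta d/10$ neighbors that are $(\varepsilon/2)$-irregular for at least one of these tests.

Assume that all these events hold, and let $(A,F)$ violate the lemma. Put $a=|A|$. Since $\partial_F(A)<\delta'-|F|$, every $v\in A$ satisfies
$$|\Gamma(v)\cap A|>|\Gamma(v)|-\delta'\ge0.$$
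So every node of $A$ has a neighbor in $A$, and every node of $A$ that is not low has more than $\eta d$ of them.

Sending each low node of $A$ to one of its neighbors in $A$ gives an injection into the nodes that are not low. Thus at least $a/2$ nodes of $A$ are not low. In particular $a>\eta d$, so $|A\cup F|\le2a/\eta$. Also $|A\cup F|\le2\beta n$, since $d=o(n)$.

By Lemma 5, at most $2\xi a/\eta\le a/4$ nodes of $A$ fail to be $\xi$-centered for $A\cup F$. So at least $a/4$ nodes $v\in A$ are centered and not low. Such a node $v$, with center $z$, has two properties.

- Fewer than $(\gamma-\varepsilon+\xi)d\le(\gamma-2\varepsilon/3)d$ of all its neighbors lack $z$, because $\partial_F(A)<(\gamma-\varepsilon)d$.
- At least $(\eta-\xi)d\ge\eta d/2$ of its neighbors $u\in A$ hold $z$.

For each such $u$ we have $z\in S_u\cap S_v$. By the first property, $v$ is then an $(\varepsilon/2)$-irregular neighbor of $u$ for one of the tests. This gives at least $a\eta d/8$ such pairs $(u,v)$ with $u\in A$. There are at most $a\eta d/10$, a contradiction. ∎

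### F. The Proof of Lemma 7

Here $Q$ is constant, $\lambda\to\infty$, $N\to\infty$ and $N=o(n)$. Fix $\xi>0$ such that $1/\xi$ is an integer and $5\xi<\min\{\varepsilon,1-2\tau\}$.

**Encoding $A$ by a function on $s$-sets.** For a function $f$ from $s$-sets to $\{0,\xi,2\xi,\dots,1\}$, define
$$\mathcal A(f)=\Big\{S:\ \frac1Q\sum_{\sigma\subset S}f(\sigma)\le\tau+\xi\Big\},$$
$$\mathcal Y(f)=\big\{\sigma:\ \mathbb P[S'\notin\mathcal A(f)\mid\sigma\subset S']>f(\sigma)+2\xi\big\}.$$
Here $S$ ranges over $K$-sets and $\sigma$ over $s$-sets. Let $\varphi_f(S)=0$ for $S\in\mathcal A(f)$. For other $S$, let $\varphi_f(S)$ count the members of $\mathcal Y(f)$ contained in $S$.

There are $e^{o(n)}$ functions $f$, and $0\le\varphi_f\le Q$. By Hoeffding's inequality and a union bound, whp every $f$ satisfies
$$\sum_v\varphi_f(S_v)\ge n\,\mathbb E\varphi_f(S')-o(n)\ge\lambda\sum_{\sigma\in\mathcal Y(f)}(f(\sigma)+2\xi)-o(n). \tag{12}$$

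Let $A,B,F$ be as in the lemma. Let $n_A(\sigma)$ count the nodes outside $A\cup F$ whose sets contain $\sigma$. Let $f_A(\sigma)$ be $\min\{1,n_A(\sigma)/\lambda\}$ rounded down to a multiple of $\xi$. Define $n_B$ and $f_B$ in the same way.

For $v\in A$, Lemma 3 gives $\sum_{\sigma\subset S_v}n_A(\sigma)\le\tau d+o(d)$. Since $d\sim Q\lambda$,
$$S_v\in\mathcal A(f_A)\qquad\text{for every }v\in A. \tag{13}$$

If $\sigma\in\mathcal Y(f_A)$, then $f_A(\sigma)<1$, so $n_A(\sigma)\le\lambda(f_A(\sigma)+\xi)$. By (13), the left side of (12) for $f=f_A$ is at most
$$\lambda\sum_{\sigma\in\mathcal Y(f_A)}(f_A(\sigma)+\xi)+Q|F|.$$
Hence $\xi\lambda|\mathcal Y(f_A)|=o(n)$, which means $|\mathcal Y(f_A)|=o(N)$. The same conclusions hold for $B$.

Let $\mathcal Y_0$ consist of the $s$-sets held by fewer than $(1-\xi)\lambda$ nodes outside $F$. Since $\lambda\to\infty$, whp only $o(N)$ of the $s$-sets have fewer than $(1-\xi/2)\lambda$ holders in all. Only $O(1)$ have more than $\xi\lambda/2$ holders in $F$. So $|\mathcal Y_0|=o(N)$. As $A$ and $B$ are disjoint, every holder outside $F$ is counted by $n_A$ or by $n_B$. Therefore
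$$f_A(\sigma)+f_B(\sigma)\ge1-3\xi\qquad(\sigma\notin\mathcal Y_0). \tag{14}$$

**Removing the exceptional sets.** Put $\mathcal Y=\mathcal Y_0\cup\mathcal Y(f_A)\cup\mathcal Y(f_B)$ and $\rho=2^{-K}\xi$.

For $y\in\mathcal P^j$ with $0\le j\le s$, extend $y$ by $s-j$ independent uniform objects. Let $\psi(y)$ be the probability that the result has a repeated entry or forms a member of $\mathcal Y$. Call $y$ *bad* if $\psi(y)>\rho^{s+1-j}$. Call $x\in\mathcal P^K$ *good* if its entries are distinct and none of its subtuples of length at most $s$ is bad. A good tuple contains no member of $\mathcal Y$.

The empty tuple has $\psi=o(1)$, so it is not bad. By Markov's inequality, a uniform $K$-set is good with probability $1-o(1)$. Goodness depends only on $\mathcal Y$, which has at most $2^N=e^{o(n)}$ possible values. A second use of Hoeffding's inequality shows that whp, for all $A,B,F$ as above, all but $o(n)$ nodes have good sets.

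The mean of $\psi$ over uniform extensions of $y$ is $\psi(y)$. So if $y$ is not bad, extending it by $i\ge1$ uniform objects gives a bad tuple with probability at most $\rho^i\le\rho$. A union bound over subtuples shows that every good $x$ satisfies
$$\mathbb P[Tx\text{ is not good}]\le2^K\rho+O(1/P)\le2\xi. \tag{15}$$

**The two symmetric sets.** Let $A^*$ and $B^*$ consist of the good tuples whose underlying sets lie in $\mathcal A(f_A)$ and $\mathcal A(f_B)$, respectively. Both are symmetric. By (13), they contain the sets of all but $o(n)$ nodes of $A$ and of $B$, so they are nonempty. They are disjoint by (14), since $1-3\xi>2\tau+2\xi$.

Let $x\in A^*$. The entries retained by $T$ form a uniform $s$-subset $\sigma$ of $x$, and $\sigma\notin\mathcal Y(f_A)$. Given $\sigma$, and given that $Tx$ has distinct entries, its underlying set is a uniform $K$-set containing $\sigma$. Together with (15), this gives
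$$\mathbb P[Tx\notin A^*]\le2\xi+\frac1Q\sum_{\sigma\subset x}(f_A(\sigma)+2\xi)\le\tau+5\xi.$$
The same bound holds for $B^*$. ∎

### G. The Proof of Lemma 8

Assume $\varepsilon<1/2$. Let $g(S_1,S_2)$ be the probability that $S'$ is adjacent to both $S_1$ and $S_2$. For independent uniform $S_1,S_2$ we have $\mathbb Eg=p^2$. By symmetry, $g$ takes a single value $g_0$ on disjoint pairs.

By Fact 1, two independent neighbors of a fixed $K$-set are disjoint with probability $1-O(1/K)-O(\zeta)=1-o(1)$. Hence $g_0\ge(1-o(1))p^2$. Independent uniform $K$-sets are also disjoint with probability $1-o(1)$. Therefore
$$\mathbb E(g-p^2)_+=\mathbb E(p^2-g)_+=o(p^2).$$

For a node set $A$, put $\Delta_A=\sum_{u,v\in A}(g(S_u,S_v)-p^2)_+$, including the terms $u=v$. Then $\mathbb E\Delta_{\mathcal V}\le d+o(d^2)=o(d^2)$. So for some $\xi_n\to0$, whp $\Delta_A\le\Delta_{\mathcal V}\le\xi_nd^2$ for every $A$.

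Fix $A$ of size $a\in[\beta n,n/2]$. Condition on the sets of its nodes, and suppose that $\Delta_A\le\xi_nd^2$. The variables $|\Gamma(w)\cap A|$ for $w\notin A$ are independent, with mean $ap$ and variance at most $\Delta_A$. Each is below $(1-\varepsilon)ap$ with probability at most $\xi_n/(\varepsilon\beta)^2$. This happens for at least $\varepsilon n/4$ nodes with probability at most
$$2^n\big(\xi_n/(\varepsilon\beta)^2\big)^{\varepsilon n/4}=o(2^{-n}).$$

Take a union bound over $A$. Whp, for all admissible $A$ and $F$, the number of edges between $A$ and $\mathcal V\setminus(A\cup F)$ is at least
$$(n/2-\varepsilon n/4-d)(1-\varepsilon)ap\ge(1/2-\varepsilon)ad.$$
Averaging over $A$ proves the lemma. ∎

### H. The Proof of Lemma 9

It suffices to prove the bound $(\theta+3\varepsilon)d$. Choose $L\subseteq\mathcal P$ with
$$q=(1-|L|/P)^m=1-\theta+o(1).$$
This is possible because changing $|L|$ by one changes $q$ by at most $m/P=o(1)$.

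Divide the $K$-sets, and with them the nodes, into two *sides* according to whether they meet $L$. A uniform $K$-set avoids $L$ with probability $q^{K/m}+o(1)$. Since $1\le K/m\le s+1$, both sides contain $\Theta(n)$ nodes whp.

We apply Fact 1 to each side. If $S$ avoids $L$, a random neighbor meets $L$ with probability $1-q+o(1)$. If $S$ meets $L$, a random neighbor avoids $L$ with probability at most $\gamma q+o(1)$. Both bounds equal $\theta+o(1)$. So for every $S$,
$$n\,\mathbb P[S'\text{ is adjacent to }S\text{ and on the other side}]\le(\theta+o(1))d. \tag{16}$$

Call an $s$-set *overloaded* if, on one of the sides, its number of holders exceeds the expected number by more than $\varepsilon d$. Let $W$ consist of the nodes that hold an overloaded $s$-set or have more than $(\theta+2\varepsilon)d$ neighbors on the other side.

If $K\to\infty$, then whp no $s$-set is overloaded. Indeed, with $k=\lceil\varepsilon d\rceil$, the expected number of $s$-sets with at least $k$ holders is at most
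$$N\lambda^k/k!\le nQ\big(e\lambda/(k-1)\big)^{k-1}=nQ\,(O(1)/Q)^{k-1}=o(1).$$
If $K$ is constant, (6) shows that a given node holds an overloaded $s$-set with probability $o(1)$. In both cases, (6), (16) and Markov's inequality give $|W|=o(n)$ whp.

We claim that whp every $u\notin W$ has at most $\varepsilon d$ neighbors in $W$. By Lemma 4, it is enough to show that each such neighbor $v$ is an $(\varepsilon/2)$-irregular neighbor of $u$ for one of a bounded number of tests. We may assume that $\sigma=S_u\cap S_v$ has size $s$. Since $u\notin W$, the set $\sigma$ is not overloaded. There are two cases.

*Case 1: $v$ holds an overloaded $s$-set $\sigma'$.* Then $\sigma'\ne\sigma$, and we may assume that $K$ is constant. Use $2(Q-1)$ tests, each consisting of the $K$-sets on a specified side whose intersection with $S$ is a specified $s$-subset other than $\sigma$. By Lemma 3 and (5), discarding the sets with more than $s$ objects in $S_v$ changes counts and expectations by $o(d)$. So one of these tests has excess at least $\varepsilon d-o(d)$.

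*Case 2: $v$ has more than $(\theta+2\varepsilon)d$ neighbors on the other side.* Use the test consisting of the $K$-sets on the side opposite to $S$ whose intersection with $S$ is an $s$-set other than $\sigma$. By (16), the total excess over expectation is at least $2\varepsilon d-o(d)$. The holders of $\sigma$ account for at most $\varepsilon d$ of it. Sets with more than $s$ objects in $S_v$ account for $o(d)$. So the test has excess at least $\varepsilon d-o(d)$.

This proves the claim. Let $A$ and $B$ be the two sides with $W$ removed. Whp they are nonempty and satisfy $\partial(A),\partial(B)\le(\theta+3\varepsilon)d$. ∎

## VIII. Conclusion and Future Work

For fixed $s$, $K>s$ and $K^2/P\to0$, two obstructions determine the robustness of a uniform random $s$-intersection graph up to $o(d)$. One is a node of minimum degree. The other is the cut between the nodes that hold an object from a suitable set and those that do not. The same two obstructions determine the Byzantine tolerance of memoryless iterative consensus.

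Three questions remain open. The first is whether Theorem 1 holds when $s$ grows with $n$, as Theorem 6 suggests. The second is the value of the robustness for widely varying set sizes. The third is the exact tolerance when adversaries are limited only within each neighborhood.
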